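# Polymatroid Intersection, One Price at a Time

Claude

*Autonomous unpublished manuscript*

## I

In linear programming, the optimum value of a variable can be read as the price of a constraint of the dual program. This is usually a comment made after duality has been established. For the intersection of two polymatroids it can serve as the proof.

We start from the cheapest integer dual solution consisting of two chains, and remove its constraints one at a time, charging a price for each. A single exchange shows that a suitable price exists. The prices turn out to form an optimum primal solution. For integral polymatroids they are integers, because each is a difference of two integers.

(1) Let $E=\{1,\dots,n\}$, and let $K$ be the family of non-empty subsets of $E$. Write $x(A)=\sum_{j\in A}x_j$, and let $\chi_A$ be the incidence vector of $A$. As in [1], a *β-function* is a real-valued function $f$ of the subsets of $E$ which is non-decreasing, has $f(\emptyset)=0$, and is submodular:
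$$f(A\cap B)+f(A\cup B)\le f(A)+f(B).$$
Its *polymatroid* is
$$P(f)=\{x\in\mathbb R^E: x\ge 0,\ x(A)\le f(A)\text{ for every }A\in K\}.$$

(Polymatroids can also be defined by axioms. Section V shows that the axioms give nothing more general.)

(2) Given β-functions $f_1,f_2$ and a vector $c\in\mathbb R^E$, the *primal* program is to maximize $c\cdot x$ over $P(f_1)\cap P(f_2)$. The *dual* program is to minimize
$$f\cdot y=\sum_{A\in K}\bigl[f_1(A)y_1(A)+f_2(A)y_2(A)\bigr]$$
subject to $y_1,y_2\ge0$ and $\sum_{A\ni j}[y_1(A)+y_2(A)]\ge c_j$ for every $j\in E$.

(3) Any feasible $x$ and $y$ satisfy
$$c\cdot x\le\sum_{A\in K}[y_1(A)+y_2(A)]\,x(A)\le f\cdot y .$$
Thus both are optimum if $c\cdot x\ge f\cdot y$.

We prove Edmonds' intersection theorem, [1, (35), (60), (66)–(68)].

(4) **Theorem.** *For any β-functions $f_1,f_2$ and any $c\in\mathbb R^E$, there are feasible $x$ and $y$ with $c\cdot x=f\cdot y$ such that:*

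(a) *for each $p=1,2$, the sets $A$ with $y_p(A)>0$ form a chain;*

(b) *if $f_1$ and $f_2$ are integer-valued, so is $x$;*

(c) *if $c$ is integer-valued, so is $y$.*

(5) **Corollary.** *If the β-functions $f_1$ and $f_2$ are integer-valued, so is every vertex of $P(f_1)\cap P(f_2)$.*

(6) The standard short proof, in [10, Chapter 46], descends from [1]. It takes an optimum dual solution and uncrosses it into two chains. It then shows that the incidence matrix of two chains is totally unimodular, and applies the Hoffman–Kruskal theorem to get (c). Linear programming duality and the theorem of Edmonds and Giles [2] on total dual integrality give the rest. (See [9] for the general method.) Other proofs use augmenting paths, as Frank [3] does for matroids.

The present proof needs none of these tools, nor the greedy algorithm. It consists of the inequality (8) and the induction (11)–(15), which yield duality and both kinds of integrality together. No result cited below is used in it. It does not supply an efficient algorithm.

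## II

(7) Let $\mathbb N=\{0,1,2,\dots\}$. For $u\in\mathbb N^E$ and $k\ge1$, the $k$-th *level set* of $u$ is $\{i:u_i\ge k\}$. For a β-function $f$, let
$$\hat f(u)=\sum_{k\ge1}f(\{i:u_i\ge k\}).$$
Only finitely many terms are non-zero, and $\hat f(m\chi_A)=mf(A)$ for $m\in\mathbb N$.

For a vector $w$ and a number $s$, let $(w-s)^+$ be the vector with components $\max(w_i-s,0)$.

(8) **Lemma.** *Let $u,u'\in\mathbb N^E$ and $s\in\mathbb N$, and put $\delta=(u-u'-s)^+$. Then $u-\delta\in\mathbb N^E$, and*
$$\hat f(u-\delta)+\hat f(u'+\delta)\le\hat f(u)+\hat f(u').$$

*Proof:* We have $u_i-\delta_i=\min(u_i,\,u'_i+s)$ and $u'_i+\delta_i=\max(u_i-s,\,u'_i)$. Let $A_1,A_2,\dots$ be the level sets of $u$, and $B_1,B_2,\dots$ those of $u'$. Then the level sets of $u-\delta$ are
$$A_1,\ \dots,\ A_s,\ A_{s+1}\cap B_1,\ A_{s+2}\cap B_2,\ \dots,$$
and those of $u'+\delta$ are
$$A_{s+1}\cup B_1,\ A_{s+2}\cup B_2,\ \dots.$$
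Add the submodular inequalities for the pairs $A_{s+k},B_k$, $k\ge 1$. ∎

(The function $\hat f$ is the dual value of the greedy solution in [1], now called the Lovász extension [6]. Inequality (8) is known in discrete convex analysis as translation submodularity; see [5] and [7, Chapter 7].)

## III

In this section $c\in\mathbb N^E$. A *pair* means a pair $(u,v)$ of vectors in $\mathbb N^E$.

(9) Let
$$\tau=\min\{\hat f_1(u)+\hat f_2(v):\ (u,v)\text{ a pair with }u+v=c\}.$$
There are finitely many such pairs; take one attaining the minimum. For $A\in K$, let $y_1(A)$ be the number of times $A$ occurs as a level set of $u$, and define $y_2(A)$ likewise from $v$. Then
$$\sum_{A\ni j}[y_1(A)+y_2(A)]=u_j+v_j=c_j .$$
So $y$ is an integer-valued dual solution which satisfies (4a) and has $f\cdot y=\tau$. It remains to find $x$.

(10) **Theorem.** *There is a vector $x\ge0$, integer-valued if $f_1$ and $f_2$ are, such that every pair $(u,v)$ satisfies*
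$$\hat f_1(u)+\hat f_2(v)+x\cdot(c-u-v)\ge\tau .$$

*Proof:* We choose $x_1,\dots,x_n$ in turn so that, for $j=0,1,\dots,n$,

(11) every pair with $u_i+v_i=c_i$ for all $i>j$ satisfies
$$\Phi_j(u,v):=\hat f_1(u)+\hat f_2(v)+\sum_{i\le j}x_i(c_i-u_i-v_i)\ \ge\ \tau .$$

For $j=0$ this is the definition of $\tau$, and for $j=n$ it is the theorem. Let $j\ge1$, and suppose it holds for $j-1$.

(12) For $k\in\mathbb N$, let $S_k$ be the non-empty set of pairs such that $u_j+v_j=k$, and $u_i+v_i=c_i$ for all $i>j$. Let $h(k)$ be the infimum of $\Phi_{j-1}$ over $S_k$. By hypothesis, $h(c_j)\ge\tau$.

(13) *The function $h$ is finite and non-decreasing.*

Raising $u_j$ or $v_j$ by 1 inserts $j$ into one level set. It therefore raises $\Phi_{j-1}$ by an amount between $0$ and $M=\max(f_1(E),f_2(E))$. Every pair in $S_k$ can be raised in this way to one in $S_{k+1}$, and every pair in $S_{k+1}$ so arises. Hence $h(k)\le h(k+1)\le h(k)+M$. Since $h(c_j)$ is finite, so is every $h(k)$.

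(14) *The function $h$ is convex: $2h(k)\le h(k+1)+h(k-1)$ for $k\ge1$.*

Take $(u,v)\in S_{k+1}$ and $(u',v')\in S_{k-1}$. Either $u_j>u'_j$ or $v_j>v'_j$, and by symmetry we may assume the former. Put
$$s=u_j-u'_j-1,\qquad \delta=(u-u'-s)^+,\qquad \varepsilon=(v'-v-s)^+ .$$
For $i>j$ we have $u_i-u'_i=v'_i-v_i$, so $\delta_i=\varepsilon_i$. Also $u_j-u'_j=s+1$ and $v'_j-v_j=s-1$, so $\delta_j=1$ and $\varepsilon_j=0$. Therefore the pairs
$$(u-\delta,\ v+\varepsilon)\qquad\text{and}\qquad(u'+\delta,\ v'-\varepsilon)$$
both lie in $S_k$. Apply (8) to $f_1,u,u'$ and to $f_2,v',v$. The linear terms of $\Phi_{j-1}$ have the same total on the new pairs as on the old, so
$$2h(k)\le\Phi_{j-1}(u-\delta,v+\varepsilon)+\Phi_{j-1}(u'+\delta,v'-\varepsilon)\le\Phi_{j-1}(u,v)+\Phi_{j-1}(u',v').$$
Taking infima gives (14).

(15) Now set
$$x_j=h(c_j+1)-h(c_j).$$
By (13), $x_j\ge0$. If $f_1$, $f_2$ and $x_1,\dots,x_{j-1}$ are integer-valued, then so is $h$, and $x_j$ is an integer. By (14), $h(k)\ge h(c_j)+x_j(k-c_j)$ for every $k\in\mathbb N$. Thus, for every $k$ and every $(u,v)\in S_k$,
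$$\Phi_j(u,v)\ge h(k)+x_j(c_j-k)\ge h(c_j)\ge\tau .$$
This is (11). ∎

(16) In (10), take $u=v=0$. This gives $c\cdot x\ge\tau$.

Next take $u=m\chi_A$ and $v=0$. This gives
$$m\,[f_1(A)-x(A)]\ge\tau-c\cdot x\qquad\text{for every }m\in\mathbb N,$$
so $x(A)\le f_1(A)$. In the same way $x(A)\le f_2(A)$.

Thus $x$ is feasible and $c\cdot x\ge\tau=f\cdot y$. By (3), Theorem (4) holds for $c\in\mathbb N^E$.

(Choosing a linear function one coordinate at a time is the method of the Hahn–Banach theorem. Its closest combinatorial relatives are the inductive proof of Frank's sandwich theorem, see [4], and the deletion–contraction proof of matroid intersection usually attributed to Woodall, see [10, Chapter 41]. Those arguments treat the unweighted case. Splitting $c$ as $u+v$ is due to Frank [3].)

(Statement (10) itself is an instance of Murota's discrete duality [7, Chapter 8]. Fujishige and Murota [5] relate that duality to the ordinary separation theorem for convex sets. Murota and Tamura [8] construct integer subgradients of integrally convex functions coordinate by coordinate, using Fourier–Motzkin elimination and the existence of a real subgradient. What we offer as new is the direct argument (11)–(15), in which the shift $s$ is chosen so that (8) alone carries the induction through the weighted case.)

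## IV

The rest of (4) follows by routine reductions.

(17) If $c\ge0$ is rational, apply Section III to $qc$, where $q$ is a common denominator, and divide $y$ by $q$.

If $c\ge0$ is real, take rational vectors $c^m\ge0$ tending to $c$, with the solutions $x^m,y^m$ just constructed. These are bounded, since $0\le x^m_j\le f_1(E)$, and $0\le y^m_p(A)\le c^m_j$ for $j\in A$. So a subsequence converges to feasible $x,y$ with $c\cdot x=f\cdot y$. A limit of integer vectors is an integer vector, which gives (4b). Two sets with positive $y_p$ both have positive $y^m_p$ for some $m$, which gives (4a).

(18) If $c$ has negative components, replace them by $0$ and solve the resulting problem. Then set $x_j=0$ wherever $c_j<0$. For the original $c$, the vectors $x$ and $y$ are feasible, have equal objective values, and satisfy (4a)–(4c). This completes the proof of (4). ∎

(19) A vertex of a polytope is the only maximizer of some linear function $c\cdot x$. For this $c$, it must be the $x$ of (4). This proves (5). ∎

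(20) Where $f_1,f_2$ are the rank functions $r_1,r_2$ of two matroids on $E$, the integer points of $P(r_1)\cap P(r_2)$ are the incidence vectors of the common independent sets $J$. By (5), the polytope is their convex hull. For $c=\chi_E$, the pairs in (9) are the pairs $(\chi_A,\chi_{E-A})$, so (16) reads
$$\max|J|=\min_{A\subseteq E}\,[r_1(A)+r_2(E-A)].$$
These are [1, (45) and (69)].

## V

In [1], Corollary (5) is stated for polymatroids given by axioms. For completeness we include the standard passage to β-functions; compare [1, (14)] and [10, Chapter 44]. It concerns a single polymatroid and plays no part in the proof above.

(21) The axioms ask that $P$ be a non-empty compact set of non-negative vectors in $\mathbb R^E$ with two properties. First, $0\le x'\le x\in P$ implies $x'\in P$. Second, for each $a\ge0$, the maximal members of $\{x\in P:x\le a\}$, called the *bases* of $a$, all have the same sum $r(a)$. If $P$ is *integral* in the sense of [1], then in particular $r(a)$ is an integer for every $a\in\mathbb N^E$.

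(22) **Theorem.** *For $P$ as in* (21), *$f(A)=\max\{x(A):x\in P\}$ is a β-function, and $P=P(f)$. If $P$ is integral, $f$ is integer-valued.*

*Proof:* By compactness, any $x\in P$ with $x\le a$ can be raised to a basis of $a$. Let $N$ be an integer exceeding every component of every member of $P$. Then $f(A)=r(N\chi_A)$, which gives the last assertion.

Clearly $f$ is non-decreasing and $f(\emptyset)=0$. Raise a basis of $N\chi_{A\cap B}$ to a basis $x$ of $N\chi_{A\cup B}$. Then
$$f(A\cap B)+f(A\cup B)\le x(A\cap B)+x(A\cup B)=x(A)+x(B)\le f(A)+f(B).$$

Clearly $P\subseteq P(f)$. Given $a\in P(f)$, choose a basis $x$ of $a$ for which $D=\{j:x_j<a_j\}$ is largest, and suppose $D\ne\emptyset$. Put $b=(x+a)/2$. Then $x$ is also a basis of $b$, so $r(b)=r(a)$.

Since $x(D)<a(D)\le f(D)$, the vector which agrees with $x$ on $D$ and is zero elsewhere is not a basis of $N\chi_D$. Some component of it in $D$ can therefore be increased slightly, staying in $P$ and below $b$. Raise the result to a basis $x'$ of $b$. As $x'(E)=r(a)=x(E)$, the vector $x'$ is a basis of $a$.

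Now $x'_j\le b_j<a_j$ throughout $D$. Also $x'(D)>x(D)$, so $x'_j<x_j=a_j$ for some $j\notin D$. This contradicts the choice of $x$. Hence $D=\emptyset$, and $a=x\in P$. ∎
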